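# Computing the Nearest Symmetric Diagonally Dominant Matrix, With or Without Scaling, to High Accuracy in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

Mendoza, Raydan and Tarazaga obtained the nearest symmetric diagonally dominant matrix with non-negative diagonal as the limit of Dykstra's algorithm. We embed their problem in a one-parameter family in which a diagonal scaling is optimized together with the matrix. The other end of the family is the projection onto the larger, non-polyhedral cone of symmetric scaled diagonally dominant matrices. For the whole family, and for Frobenius norms with entrywise weights in $[1,\mu]$, we characterize the solution by $n$ numbers. We then approximate it deterministically to within $\varepsilon\|A\|$ in $N^{1+o(1)}\log^{O(1)}(\mu/\varepsilon)$ exact real operations, where $N$ is the order of the given matrix $A$ plus its number of non-zero off-diagonal pairs. For the original unweighted, unscaled problem we also bound the worst-case rate of Dykstra's algorithm from both sides, and give a randomized method of cost $O(N\log(1/\varepsilon))$.

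KEY WORDS diagonally dominant matrices; diagonal scaling; matrix cones; minimum-cost flow; Dykstra's algorithm

## 1. Introduction

Let $A$ be a real $n\times n$ matrix. Mendoza, Raydan and Tarazaga [16] studied the problem

$$\min\{\|X-A\|_F^2:\ X\in SDD^+\},\qquad SDD^+=S\cap DD^+ \tag{1.1}$$

where $S$ is the space of symmetric matrices and $DD^+$ is defined by $x_{ii}\ge\sum_{j\ne i}|x_{ij}|$ for all $i$. Their aim was a positive semidefinite approximation of $A$ without fill-in. Plain dominance is more than this aim requires. Call a pair $(X,d)$ *admissible* if $X\in S$, $d\in\mathbb R^n$ is positive, and

$$x_{ii}d_i\ge\sum_{j\ne i}|x_{ij}|d_j,\qquad 1\le i\le n \tag{1.2}$$

Then $DXD\in SDD^+$ for $D=\operatorname{diag}(d)$, so $X$ is still positive semidefinite. The matrices that admit such a scaling form a convex cone $H^+\supseteq SDD^+$. It is the cone of matrices of factor width at most two (Boman et al. [7]), and it underlies the second-order cone relaxations of Ahmadi and Majumdar [2].

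Fix symmetric weights $1\le h_{ij}\le\mu$, put $\|X\|_h^2=\sum_{i,j}h_{ij}x_{ij}^2$, and let $0\le\sigma\le\infty$. The subject of this paper is the minimization, over all admissible pairs, of

$$J_\sigma(X,d)=\frac12\|X-A\|_h^2+\sigma\sum_{i<j}|x_{ij}|\Big(\frac{d_i}{d_j}+\frac{d_j}{d_i}-2\Big) \tag{1.3}$$

where $\infty\cdot0=0$. The second term charges for a non-uniform scaling. For $\sigma=\infty$ and unit weights we recover (1.1). For $\sigma=0$ we project onto $H^+$, and the result is at least as close to $A$ as any matrix in $SDD^+$.

The skew-symmetric part of $A$ only adds a constant to (1.3), so we take $A$ symmetric. Let $E$ be the set of pairs $e=\{i,j\}$ with $i\ne j$ and $a_{ij}\ne0$. We write $m=|E|$ and $N=m+n$, and we denote by $\Delta$ the largest degree of this graph. Arithmetic operations, comparisons, square roots, exponentials, logarithms and rounding are exact and have unit cost.

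The main theorem of [16] describes the projection onto $DD^+$ row by row. Symmetry is then imposed by Dykstra's algorithm, whose linear rate [11] is left in terms of an unspecified angle. Later variants use extreme rays (Raydan and Tarazaga [19]) or skip some projections (Monsalve et al. [17]), and the method is used in statistics (Ke, Xue and Yang [15]). Problem (1.1) can also be written as a convex quadratic flow problem. The strongly polynomial algorithm of Végh [22] and the almost-linear flow algorithms [8,9] therefore apply to it.

That formulation is lost when the scaling is free. Perron vectors, and hence approximate membership in $H^+$, can be computed in nearly linear time (Ahmadinejad et al. [3]). For the projection onto $H^+$, the best high-accuracy guarantee we know comes from second-order cone programming [2,5]. It allows $O(\sqrt N\log(N/\varepsilon))$ interior-point steps, each costing at least of order $N$. We reduce the exponent from $3/2$ to $1+o(1)$, uniformly in $\sigma$.

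In Section 2 we extend the characterization of [16] to the symmetric problem (1.3). In Section 3 we reduce (1.3) to polylogarithmically many minimum-cost flow problems, which gives our main result, Theorem 3.1. In Section 4 we return to (1.1), where sharper statements hold, and Section 5 contains some final remarks.

## 2. Characterization of the solution

For $y\in\mathbb R^n$, $y\ge0$, define

$$\begin{array}{lll}v_i=\sqrt{y_i+\sigma},&\tau_{ij}=v_iv_j-\sigma&\text{if }\sigma<\infty\\ v_i=1,&\tau_{ij}=(y_i+y_j)/2&\text{if }\sigma=\infty\end{array}$$

Each $\tau_{ij}$ is non-negative and concave in $y$. With $t_+=\max\{t,0\}$, let $X(y)$ be the matrix with entries

$$x_{ii}=a_{ii}+\frac{y_i}{h_{ii}},\qquad x_{ij}=\operatorname{sgn}(a_{ij})\Big(|a_{ij}|-\frac{\tau_{ij}}{h_{ij}}\Big)_+\quad(i\ne j) \tag{2.1}$$

The function $f(y)=\frac12\|X(y)\|_h^2$ is strongly convex with modulus $1/\mu$, so it has a unique minimizer $y^*$ on $y\ge0$. Wherever $v>0$,

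$$\frac{\partial f}{\partial y_i}=x_{ii}-\sum_{j\ne i}|x_{ij}|\frac{v_j}{v_i} \tag{2.2}$$

We will see that $X(y^*)$ is the matrix we seek. For example, take unit weights and

$$A=\begin{pmatrix}-3&4&1\\4&4&2\\1&2&0\end{pmatrix}$$

For $\sigma=\infty$ we have $y^*=(14/3,0,4/3)$, and the squared distance is $112/3$. For $\sigma=0$ we have $y^*=(4,1,1)$ and $v=(2,1,1)$, and the squared distance is $30$.

**Lemma 2.1.** *For every admissible pair $(X,d)$ and every $y\ge0$,*

$$J_\sigma(X,d)+f(y)-\tfrac12\|A\|_h^2\ \ge\ \tfrac12\|X-X(y)\|_h^2 \tag{2.3}$$

*Proof*
Let $q(X)=2\sum_{i<j}\tau_{ij}|x_{ij}|-\sum_iy_ix_{ii}$, and let $P$ be the second term of (1.3). We claim that $P\ge q(X)$. If $\sigma<\infty$, then (1.2) gives

$$P+\sum_iy_ix_{ii}\ \ge\ \sum_{i<j}|x_{ij}|\Big(v_i^2\frac{d_j}{d_i}+v_j^2\frac{d_i}{d_j}-2\sigma\Big)\ \ge\ 2\sum_{i<j}\tau_{ij}|x_{ij}| \tag{2.4}$$

If $\sigma=\infty$ and $P$ is finite, then $X\in SDD^+$ and $q(X)\le0=P$.

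Minimizing entry by entry, we find that $\frac12\|X-A\|_h^2+q(X)$ attains its minimum over $S$ at $X(y)$, with value $\frac12\|A\|_h^2-f(y)$. This function is strongly convex with modulus one in $\|\cdot\|_h$, and (2.3) follows. ■

**Theorem 2.1.** *Let $0\le\sigma\le\infty$ and $X_\sigma=X(y^*)$. The minimum of (1.3) is attained and equals $J_\sigma^*=\frac12\|A\|_h^2-f(y^*)$. Every admissible pair satisfies*

$$\tfrac12\|X-X_\sigma\|_h^2\le J_\sigma(X,d)-J_\sigma^* \tag{2.5}$$

*so $X_\sigma$ is the only optimal matrix. Moreover:*

1. *If $\sigma>0$, then $y^*$ is the only $y\ge0$ for which $(X(y),v)$ satisfies (1.2), with equality in every row where $y_i>0$. This pair is optimal.*
2. *If $\sigma=0$, then $y^*$ vanishes on each irreducible diagonal block of $A$ that belongs to $H^+$. On every other such block it is positive, and it is the only positive vector for which $(X(y),v)$ satisfies (1.2) with equality.*

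*Proof*
By Lemma 2.1, the statements preceding 1 and 2 follow once we find an admissible pair and a vector $y\ge 0$ for which the left side of (2.3) is zero.

Suppose that $v>0$ at $y^*$, as is always the case for $\sigma>0$. By (2.2), the conditions in 1 are the Kuhn–Tucker conditions for $f$, so they characterize $y^*$. For the pair $(X(y^*),v)$ they make both inequalities in (2.4) equalities. If $\sigma=\infty$, they give $P=q=0$. In either case the left side of (2.3) is zero.

Let $\sigma=0$. The function $f$ splits over the irreducible blocks of $A$, and we may take direct sums of admissible pairs, so assume that $A$ is irreducible. If $A\in H^+$, take $X=A$ and $y=0$.

Otherwise let $M$ have diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$. By the Perron–Frobenius theorem, its least eigenvalue has a positive eigenvector $d$. This eigenvalue is negative, since $(A,d)$ is not admissible. As $t\downarrow0$,

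$$f(td_1^2,\dots,td_n^2)=f(0)+t\,d^TMd+O(t^2)$$

and hence $y^*\ne0$. If $y^*$ had a zero component, there would be $\{i,j\}\in E$ with $y_i^*=0<y_j^*$. Raising $y_i$ to a small $t$ would lower the term of this pair by a quantity of order $\sqrt t$. It would raise no off-diagonal term and would change the diagonal term by $O(t)$. This contradicts minimality. Thus $y^*>0$, and the first case applies. ■

*Remark 1*

- By (2.1), there is no fill-in for any $\sigma$.
- In [16, Theorem 2.1] the off-diagonal entries of a row shrink by a common amount. Here an entry shrinks by a mean of the amounts attached to its two rows. The mean is arithmetic for $SDD^+$ and geometric for $H^+$.
- For $\sigma=0$ and unit weights the correction is a truncated rank-one matrix, up to signs. A similar form occurs at stationary points of the nearest stable non-negative matrix problem (Guglielmi and Protasov [13]).

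## 3. Computation by minimum-cost flows

We discard the case $A=0$ and normalize $\|A\|_h=1$. Then $|a_{ij}|\le1$, and $f(y^*)\le f(0)=1/2$ gives $y_i^*\le2\mu$. Let $0<\varepsilon\le1/2$, $R=\mu N/\varepsilon$ and $\Lambda=\log_2R$. We call a quantity *moderate* if its modulus is at most $R^c$ for an absolute constant $c$. Until the proof of Theorem 3.1 we assume that $\sigma$ and $1/\sigma$ are moderate.

Put $z_i=y_i+\sigma$, and let $k$ range over both the indices $i$ and the pairs $e=\{i,j\}\in E$. With $p_i=z_i$ and $p_e=\sqrt{z_iz_j}$, the function $f$ becomes $F(z)=\sum_k\psi_k(p_k)$, where

$$\psi_i(t)=\frac{h_{ii}}2\Big(a_{ii}+\frac{t-\sigma}{h_{ii}}\Big)^2,\qquad \psi_e(t)=h_{ij}\Big(|a_{ij}|-\frac{t-\sigma}{h_{ij}}\Big)_+^2$$

Writing $x_e=|x_{ij}|$ for the entries in (2.1), we have $\psi_i'(z_i)=x_{ii}$ and $\psi_e'(p_e)=-2x_e$.

Flow algorithms can minimize sums of convex functions of $u_i$ and $u_i\pm u_j$. The function $F$ is convex in $z$, but it does not have this form. In the variables $\ln z_i$ its terms have the right arguments, but they need not be convex. We overcome this in two steps. First we confine the search to small boxes. On each box we then approximate a *duality gap*, rather than $F$ itself, within a constant factor.

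Boxes in logarithmic coordinates are used for matrix scaling in [6,10], and a geometric continuation is used for M-matrices in [3]. Solving a problem with multiplicative gains through a sequence of ordinary flow problems goes back to Truemper [21].

### 3.1. A path of solutions

For $\ell\ge\sigma$, let $z(\ell)$ minimize $F$ subject to $z_i\ge\ell$ for all $i$. We want $z(\sigma)$. Put $\ell_0=\sigma+\mu$. At $z=\ell_0\mathbf 1$ all $x_e$ vanish and all $x_{ii}$ are non-negative, so $z(\ell_0)=\ell_0\mathbf 1$ by (2.2).

**Lemma 3.1.** *For all $\ell,\bar\ell\ge\sigma$ and all $i$, we have $|\ln z_i(\ell)-\ln z_i(\bar\ell)|\le|\ln\ell-\ln\bar\ell|$.*

*Proof*
Write $z=z(\ell)$ and $\bar z=z(\bar\ell)$, and let $t$ be the largest of the ratios $\bar z_i/z_i$ and $z_i/\bar z_i$. Suppose that $t>\max\{\ell/\bar\ell,\bar\ell/\ell\}$. By symmetry we may assume $\bar z_i=tz_i$ for some $i$. Then $\bar z_i>\bar\ell$, so

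$$\partial_iF(\bar z)=0\le\partial_iF(z)$$

For every $e=\{i,j\}\in E$ we have $z_j/t\le\bar z_j\le tz_j$. The first inequality gives $\bar p_e\ge p_e$, and so $\bar x_e\le x_e$. The second gives $\bar z_j/\bar z_i\le z_j/z_i$. Since $\bar x_{ii}>x_{ii}$, formula (2.2) yields $\partial_iF(\bar z)>\partial_iF(z)$, a contradiction. ■

### 3.2. Minimization on a box

Let $\underline z_i\ge\sigma$ be moderate, and let $\mathcal B=\prod_i[\underline z_i,\frac54\underline z_i]$. On $\mathcal B$, each $p_k$ ranges over $I_k=[\underline p_k,\frac54\underline p_k]$, where $\underline p_k$ is its value at $\underline z$. Put

$$\theta_k=\underline p_k/p_k\in[\tfrac45,1]$$

To each $e=\{i,j\}\in E$ we attach two multipliers $\beta_{ij},\beta_{ji}\ge0$. Let $\xi_e=\sqrt{\beta_{ij}\beta_{ji}}$ and $\rho_i=\sum_j\beta_{ij}$, and define

$$K_i(t)=\psi_i(t)-\rho_it-c_i,\qquad K_e(t)=\psi_e(t)+2\xi_et-c_e$$

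$$L_e=\beta_{ij}z_i+\beta_{ji}z_j-2\xi_ep_e\ \ge\ 0$$

The constant $c_k$ is chosen so that the convex function $K_k$ has minimum zero on $I_k$, attained at a point $t_k$. Then

$$\Gamma(z,\beta):=\sum_kK_k(p_k)+\sum_eL_e=F(z)-\sum_kc_k$$

All the terms of $\Gamma$ are non-negative on $\mathcal B$. Therefore

$$F(z)-\min_{\mathcal B}F\le\Gamma(z,\beta) \tag{3.1}$$

Our approximation of $\Gamma$ is

$$\Phi_\beta=\sum_k\int_{t_k}^{p_k}\frac{\underline p_k}{t}K_k'(t)\,dt+\sum_e\theta_eL_e$$

Within $I_k$, the derivative $K_k'$ has constant sign on each side of $t_k$. Hence

$$\tfrac45\,\Gamma(\cdot,\beta)\le\Phi_\beta\le\Gamma(\cdot,\beta)\quad\text{on }\mathcal B \tag{3.2}$$

We regard $\Phi_\beta$ as a function of $u_i=\ln(z_i/\underline z_i)$ on $U=[0,\ln\frac54]^n$. Its terms are of three kinds.

- The integral for $i$ depends only on $u_i$, with derivative $\underline z_iK_i'(z_i)$.
- The integral for $e$ depends only on $u_i+u_j$, with derivative $\frac12\underline p_eK_e'(p_e)$.
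- The term $\theta_eL_e=\beta_{ij}\underline z_i\exp\frac{u_i-u_j}2+\beta_{ji}\underline z_j\exp\frac{u_j-u_i}2-2\xi_e\underline p_e$ depends only on $u_i-u_j$.

The first two derivatives are non-decreasing, so all three kinds are convex.

**Algorithm 3.1.** *Given $\mathcal B$ and $0<\delta\le1$, set $\beta=0$.*

*Step 1.* Find $u\in U$ such that

$$\langle\nabla\Phi_\beta(u),u-\bar u\rangle\le\delta\quad\text{for all }\bar u\in U \tag{3.3}$$

and let $z$ be the corresponding point of $\mathcal B$.

*Step 2.* If $\Gamma(z,\beta)\le7\delta$, return $z$.

*Step 3.* Evaluate $x_e$ and $\theta_e$ at $z$. For both orientations of each $e=\{i,j\}$, put $\hat\beta_{ij}=x_ep_e/z_i$ and replace $\beta_{ij}$ by

$$\beta_{ij}^+=(1-\theta_e)\beta_{ij}+\theta_e\hat\beta_{ij}$$

Go to Step 1.

The next lemma is the central estimate of the paper.

**Lemma 3.2.** *Consecutive values $\Gamma$ and $\Gamma^+$ tested in Step 2 satisfy $\Gamma^+\le\frac12\Gamma+3\delta$. If $1/\delta$ is moderate, the algorithm stops after $O(\Lambda)$ cycles with $F(z)-\min_{\mathcal B}F\le7\delta$.*

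*Proof*
We first hold $z$ fixed and estimate $\Gamma(z,\beta^+)$. The contribution of a pair $e$ to $\Gamma$ is

$$K_e(p_e)+L_e=\psi_e(p_e)+\beta_{ij}z_i+\beta_{ji}z_j-\min_{t\in I_e}\{\psi_e(t)+2\xi_et\}$$

This is convex in $\beta$, because $\xi_e$ is concave and $t>0$. It vanishes at $\hat\beta$, where $\xi_e=x_e$, $L_e=0$ and $K_e'(p_e)=0$. After Step 3 it is therefore at most $1-\theta_e\le1/5$ times its former value.

For the contribution of an index $i$, let $g=\nabla\Phi_\beta(u)$. Differentiating the three kinds of terms gives

$$g_i=\theta_iz_i(x_{ii}-\rho_i)+\sum_{e=\{i,j\}}\theta_e\Big[p_e(\xi_e-x_e)+\tfrac12(\beta_{ij}z_i-\beta_{ji}z_j)\Big]$$

The bracket equals $z_i(\beta_{ij}-\hat\beta_{ij})-\frac12L_e$. With $\lambda_i=\frac12\sum_{e\ni i}\theta_eL_e\ge0$ and $\rho_i^+=\sum_j\beta_{ij}^+$, we obtain

$$\rho_i^+=(1-\theta_i)\rho_i+\theta_ix_{ii}-\frac{g_i+\lambda_i}{z_i}$$

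Since $x_{ii}=\psi_i'(z_i)$, convexity gives $\psi_i(z_i)-\psi_i(t)-x_{ii}(z_i-t)\le0$. Thus, for every $t\in I_i$,

$$\psi_i(z_i)-\psi_i(t)-\rho_i^+(z_i-t)\le(1-\theta_i)K_i(z_i)+(g_i+\lambda_i)\Big(1-\frac t{z_i}\Big) \tag{3.4}$$

The maximum of the left side over $t\in I_i$ is the new contribution of $i$.

Let $\delta_i=\max_{t\in I_i}g_i\ln(z_i/t)\ge0$, so that $\sum_i\delta_i\le\delta$ by (3.3). We have $1-t/z_i\le1/5$. By the mean value theorem we also have $1-t/z_i=\chi\ln(z_i/t)$ with $0<\chi\le5/4$. The right side of (3.4) is therefore at most

$$\tfrac15K_i(z_i)+\tfrac15\lambda_i+\tfrac54\delta_i$$

We add all the contributions and use $\sum_i\lambda_i\le\sum_eL_e\le\Gamma$. The result is

$$\Gamma(z,\beta^+)\le\tfrac25\Gamma+\tfrac54\delta$$

By (3.3) and convexity, the next point minimizes $\Phi_{\beta^+}$ to within $\delta$. Hence (3.2) gives

$$\Gamma^+\le\tfrac54\big(\Gamma(z,\beta^+)+\delta\big)\le\tfrac12\Gamma+3\delta$$

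For $\beta=0$ we have $\Gamma\le F(z)$, which is moderate. The excess of $\Gamma$ over $6\delta$ is at least halved in each cycle, and (3.1) completes the proof. ■

Notice that $x_e\le1$ on $\mathcal B$, so every $\hat\beta_{ij}$ is moderate. The multipliers are convex combinations of zero and such numbers. It follows that, throughout the algorithm, the derivatives of the terms of $\Phi_\beta$ are moderate and have moderate Lipschitz constants. Each term has a closed form that can be evaluated in $O(1)$ operations.

### 3.3. Implementation of Step 1

This step combines known devices: doubling of variables [14], iterative refinement (compare [1]), and the duality between potentials and flows [4].

**Lemma 3.3.** *If $1/\delta$ is moderate, Step 1 can be performed with $O(\Lambda)$ minimum-cost flow computations and $O(N\Lambda^2)$ further operations. Each network has $O(N\Lambda)$ arcs and integer data of $O(\Lambda)$ bits.*

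*Proof*
Write $\Phi=\Phi_\beta$. There is a moderate $C\ge1$ such that

$$\Phi(u+s(\bar u-u))\le\Phi(u)+s\langle\nabla\Phi(u),\bar u-u\rangle+Cs^2$$

for $u,\bar u\in U$ and $0\le s\le1$. Taking $s=\delta/(2C)$ shows that (3.3) holds whenever $\Phi(u)-\min_U\Phi\le\eta:=\delta^2/(4C)$.

*Reduction to differences.* Introduce potentials $\pi_0=0$, $\pi_i\in[0,\ln\frac54]$ and $\pi_{i'}\in[-\ln\frac54,0]$. Form a function $\Psi(\pi)$ by making the following replacements in $\Phi$:

$$\begin{aligned}\varphi(u_i)&\ \to\ \tfrac12\varphi(\pi_i-\pi_0)+\tfrac12\varphi(\pi_0-\pi_{i'})\\ \varphi(u_i+u_j)&\ \to\ \tfrac12\varphi(\pi_i-\pi_{j'})+\tfrac12\varphi(\pi_j-\pi_{i'})\\ \varphi(u_i-u_j)&\ \to\ \tfrac12\varphi(\pi_i-\pi_j)+\tfrac12\varphi(\pi_{j'}-\pi_{i'})\end{aligned}$$

If $\pi_i=-\pi_{i'}=u_i$, then $\Psi(\pi)=\Phi(u)$. For any $\pi$, the point $u_i=(\pi_i-\pi_{i'})/2$ satisfies $\Phi(u)\le\Psi(\pi)$ by convexity. It is thus enough to minimize $\Psi$ to within $\eta$.

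Restrict the potentials to multiples of $T^{-1}\ln\frac54$, where $T$ is a moderate integer so large that the minimum increases by at most $\eta/2$. Rescale so that this grid consists of integers.

*Halving the error.* At a grid point, the increment of each term of $\Psi$ is a convex function $\zeta(t)$ of the increment $t$ of its argument. It is defined on an interval with integer endpoints, and $\zeta(0)=0$. Let $\hat\zeta$ interpolate $\zeta$ linearly between the endpoints and those of $0,\pm1,\pm2,\pm4,\dots$ that lie in the interval. Then $\hat\zeta$ is convex, has $O(\Lambda)$ pieces, and satisfies $\hat\zeta\ge\zeta$.

For an integer $t\ne0$ in the interval, there is an interpolation point $s$ between $t/2$ and $t$. Hence

$$\hat\zeta(t/2)\le\frac t{2s}\zeta(s)\le\frac12\zeta(t)$$

Apply this to the step leading to the best grid point. It shows that a feasible step minimizing $\sum\hat\zeta$ removes at least half of the excess of $\Psi$ over its grid minimum.

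Now round all slopes down to multiples of a number $\nu>0$, keeping the value zero at $t=0$. This preserves convexity. For a moderate $1/\nu$ it changes $\sum\hat\zeta$ by at most $\eta/16$ everywhere. One step then takes an excess $G$ to at most $G/2+\eta/8$, so $O(\Lambda)$ steps bring it below $\eta/2$. It remains to find an integer minimizing step.

*The flow problem.* Divide a rounded interpolant by $\nu$ and extend it by $+\infty$. Up to a constant it is a sum of $O(\Lambda)$ terms $\kappa(s_b-s_a-w)_+$. Here $s_a$ and $s_b$ are increments of potentials, $w$ is an integer, and $\kappa$ is a positive integer or $\infty$. Such a term is the maximum of $\alpha(s_b-s_a-w)$ over $0\le\alpha\le\kappa$. The dual linear program is therefore a minimum-cost circulation problem, with an arc $a\to b$ of capacity $\kappa$ and cost $w$ for each term.

The zero step is feasible, so the uncapacitated arcs form no negative cycle. To find an optimal circulation we may thus cap these arcs at the sum of the finite capacities. All the data are then moderate.

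The distances from node $0$ in the residual network, taken with the original capacities, form an integer optimal step. They are finite because the bounds on the potentials give uncapacitated arcs from $0$ to every other node. One more flow computation finds them: send one unit from $0$ to every other node along residual arcs, ignoring their capacities. The arcs that carry flow are tight for the distances and reach every node, so a graph search recovers the distances. ■

### 3.4. The complete algorithm

**Algorithm 3.2.** *Given $A$, $h$, $\sigma$ and $\delta$, set $\ell=\ell_0$ and $z=\ell_0\mathbf 1$.*

*Step 1.* Replace $\ell$ by $\max\{\sigma,\ell\exp(-\frac1{20})\}$, and set $\underline z_i=\max\{\ell,z_i\exp(-\frac1{10})\}$.

*Step 2.* Replace $z$ by the output of Algorithm 3.1 on the box with lower corner $\underline z$. If $\ell>\sigma$, go to Step 1.

*Step 3.* Return $d_i=\sqrt{z_i}$ and the matrix $X$ whose off-diagonal entries are those of $X(z-\sigma\mathbf 1)$ and whose diagonal is

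$$x_{ii}=\max\Big\{a_{ii},\ \sum_{j\ne i}|x_{ij}|d_j/d_i\Big\}$$

We use the following theorem of van den Brand et al. [8], which derandomizes [9]. On a network with $M$ arcs and integer demands, capacities and costs of modulus at most $2^b$, an exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}b^2$. We can now state our main result.

**Theorem 3.1.** *Let $A$ be real and symmetric, let the symmetric weights satisfy $1\le h_{ij}\le\mu$, and let $0\le\sigma\le\infty$ and $0<\varepsilon\le1/2$. Put $\Lambda=\log_2(\mu N/\varepsilon)$. A deterministic algorithm computes an admissible pair $(X,d)$, with no off-diagonal fill-in, such that*

$$J_\sigma(X,d)\le J_\sigma^*+\tfrac12\varepsilon^2\|A\|_h^2,\qquad\|X-X_\sigma\|_h\le\varepsilon\|A\|_h$$

*It uses $O(N\Lambda^4)$ real operations and $O(\Lambda^3)$ minimum-cost flow computations, each with $O(N\Lambda)$ arcs and integer data of $O(\Lambda)$ bits. The total cost is $N^{1+o(1)}\Lambda^{O(1)}$, uniformly in $A$ and $\sigma$.*

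*Proof*
Let $\|A\|_h=1$. By (2.5), only the first inequality needs proof. Put

$$\sigma_-=\frac{\varepsilon^4}{256\mu N^2},\qquad\sigma_+=\frac{100\mu}{\varepsilon^2}$$

*Case $\sigma_-\le\sigma\le\sigma_+$.* Run Algorithm 3.2 with $\sqrt{14\mu\delta}\le\min\{1,\sigma/20\}$. We claim that, initially and after each Step 2,

$$|\ln z_i-\ln z_i(\ell)|\le1/20\quad\text{for all }i$$

This is true initially. Suppose it holds before Step 1. By Lemma 3.1, the new $z(\ell)$ is within a factor $\exp(1/10)$ of $z$ in every component. Since $\exp(1/5)<5/4$, it lies in the new box. That box is contained in $\{z\ge\ell\mathbf 1\}$, so $z(\ell)$ minimizes $F$ on it.

Lemma 3.1 also gives $z_i(\ell)\le\ell_0^2/\sigma$. The box is therefore moderate, with a bound independent of $\delta$. By Lemma 3.2 and strong convexity, the new point satisfies

$$\|z-z(\ell)\|_2\le\sqrt{14\mu\delta}$$

All components are at least $\sigma$, so the claim follows.

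The pair formed in Step 3 is admissible. By Theorem 2.1 it is optimal when $z=z(\sigma)$. Its value $J_\sigma$ is a Lipschitz function of $z$ on the last box, with a moderate constant. A moderate choice of $1/\delta$ therefore gives

$$J_\sigma(X,d)\le J_\sigma^*+\varepsilon^2/4 \tag{3.5}$$

There are $O(\Lambda)$ boxes, and Lemmas 3.2 and 3.3 give the stated counts.

*Case $\sigma<\sigma_-$.* Return the pair computed for $\sigma_-$. For $0\le y_i,y_j\le2\mu$,

$$\sqrt{(y_i+\sigma_-)(y_j+\sigma_-)}-\sigma_-\le\sqrt{y_iy_j}+2\sqrt{\mu\sigma_-}$$

The term of a pair $e$ in $f$ is non-increasing and 2-Lipschitz as a function of $\tau_{ij}\ge0$. Evaluate the functions $f$ for the parameters $0$ and $\sigma_-$ at the minimizer of the latter. Theorem 2.1 then gives

$$J_{\sigma_-}^*-J_0^*\le4m\sqrt{\mu\sigma_-}\le\varepsilon^2/4$$

Both $J_\sigma$ and $J_\sigma^*$ are non-decreasing in $\sigma$, so the result follows from (3.5).

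*Case $\sigma>\sigma_+$.* Compute $(X,d)$ for $\sigma_+$. Then $\sigma_+\le d_i^2\le\sigma_++3\mu$, so $d_i/d_j\le1+\gamma$ with $\gamma=\varepsilon^2/50$. Multiplying the diagonal of $X$ by $1+\gamma$ gives a matrix $\tilde X\in SDD^+$, and we return $(\tilde X,\mathbf 1)$.

Since $J_{\sigma_+}^*\le1/2$, inequality (3.5) gives $\|X-A\|_h\le2$. Thus $\|\tilde X-X\|_h\le3\gamma$, and

$$J_\sigma(\tilde X,\mathbf 1)\le\tfrac12\|X-A\|_h^2+11\gamma\le J_{\sigma_+}^*+\varepsilon^2/2\le J_\sigma^*+\varepsilon^2/2$$

This completes the proof. ■

## 4. Projection onto $SDD^+$

In this section $\sigma=\infty$, all weights equal one, and $m\ge1$. We write $X^*$ for the solution of (1.1) and $\|\cdot\|$ for the Frobenius norm.

### 4.1. The rate of Dykstra's algorithm

Let $Z_j$ be the matrix projected onto $DD^+$ in cycle $j$ of [16, Algorithm 3.1]. Eliminating the increments, that algorithm reads

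$$Z_1=A,\qquad G_j=P_{DD^+}(Z_j),\qquad W_j=\tfrac12(G_j-G_j^T),\qquad Z_{j+1}=Z_j-W_j$$

The next result makes [16, Theorem 3.1] quantitative. As in Gaffke and Mathar [12], we follow a dual objective.

**Theorem 4.1.** *For every symmetric $A$ and every $j\ge1$,*

$$\|G_j-X^*\|\le\exp\Big(-\frac{j-1}{2\Delta+2}\Big)\|A-X^*\|$$

*On every $\Delta$-regular bipartite pattern there is a symmetric $A\notin SDD^+$ such that, for all $j\ge 1$,*

$$\|G_j-X^*\|\ge\frac1{\sqrt{6\Delta+6}}\exp\Big(-\frac{j-1}{2\Delta+1}\Big)\|A-X^*\|$$

*Proof*
The matrix $Z_j-A$ is skew-symmetric. The row projections create no off-diagonal entries, so all iterates have their off-diagonal support in $E$. We use that $\langle Z_j-G_j,B\rangle\le0$ for $B\in DD^+$, with equality for $B=G_j$, and the corresponding facts for $A$, $X^*$ and $SDD^+$.

Let $\omega_j=\|G_j\|^2-\|X^*\|^2$. Since $\langle G_j,X^*\rangle\ge\langle Z_j,X^*\rangle=\|X^*\|^2$ and $\|G_1\|\le\|A\|$, we have

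$$\|G_j-X^*\|^2\le\omega_j,\qquad\omega_1\le\|A-X^*\|^2 \tag{4.1}$$

Write $G_j=(g_{ik})$ and define a symmetric matrix $B$ as follows. For $i\ne k$, if $g_{ik}g_{ki}>0$, let $b_{ik}$ be whichever of these two entries has smaller modulus. Otherwise let $b_{ik}=0$. Put $b_{ii}=g_{ii}-\sum_{k\ne i}|g_{ik}-b_{ik}|$.

Both $B$ and $G_j-B$ lie in $DD^+$, which forces $\langle Z_j-G_j,B\rangle=0$. Hence $\langle G_j,B\rangle=\langle A,B\rangle\le\langle X^*,B\rangle$, and so $\omega_j\le\|G_j-B\|^2$. The Cauchy–Schwarz inequality, applied to the diagonal entries, now gives

$$\omega_j\le(\Delta+1)\sum_{i\ne k}(g_{ik}-b_{ik})^2\le(\Delta+1)\sum_{i<k}(g_{ik}-g_{ki})^2=(2\Delta+2)\|W_j\|^2 \tag{4.2}$$

Next, $\langle G_j,G_{j+1}\rangle\ge\langle Z_{j+1}+W_j,G_{j+1}\rangle=\|G_{j+1}\|^2+\langle W_j,W_{j+1}\rangle$. Since $\|G_j-G_{j+1}\|\ge\|W_j-W_{j+1}\|$, it follows that

$$\omega_j-\omega_{j+1}\ge\|G_j-G_{j+1}\|^2+2\langle W_j,W_{j+1}\rangle\ge\|W_j\|^2+\|W_{j+1}\|^2$$

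With $\alpha=1/(2\Delta+2)$, inequality (4.2) yields

$$\omega_{j+1}\le\frac{1-\alpha}{1+\alpha}\,\omega_j\le\exp(-2\alpha)\,\omega_j$$

Together with (4.1), this proves the upper bound.

For the lower bound, put ones on the pattern. Let the diagonal be $0$ on the first side of the bipartition and $-2$ on the second. Suppose that the entries of $Z_j$ on the pattern equal $s_j\in(0,1]$ in the rows of the first side and $2-s_j$ in the others. This holds for $j=1$ with $s_1=1$.

By [16, Theorem 2.1], the rows of the second side project to zero. Those of the first side project to rows with off-diagonal entries $s_j/(\Delta+1)$ and diagonal entry $\Delta s_j/(\Delta+1)$. Thus $Z_{j+1}$ has the same form, with $s_{j+1}=(1-\alpha)s_j$. Consequently $X^*=0$ and

$$\frac{\|G_j\|^2}{\|A\|^2}=\frac{\Delta s_j^2}{2(\Delta+1)(\Delta+2)}\ge\frac{s_j^2}{6\Delta+6}$$

Finally, $1-\alpha\ge\exp(-1/(2\Delta+1))$. ■

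Thus the worst-case cost per digit is of order $\Delta$ cycles. This agrees with the linear growth in $n$ observed in the second experiment of [16].

### 4.2. A rate independent of the dimension

The factor $\Delta$ disappears if the diagonal is eliminated and the entries are updated in random order. The polar method of [19] also works pair by pair, in cyclic order. The analysis below is the standard one for randomized coordinate descent (Nesterov [18], Shalev-Shwartz and Zhang [20]). Our only addition is a formulation in which its constants are absolute.

For $x\in\mathbb R^E$, $x\ge0$, put

$$y_i=\Big(\sum_{e\ni i}x_e-a_{ii}\Big)_+,\qquad r_e=|a_{ij}|-\frac{y_i+y_j}2$$

Let $X[x]\in SDD^+$ have off-diagonal entries $\operatorname{sgn}(a_{ij})x_e$ on $E$, zero off-diagonal entries elsewhere, and diagonal entries $a_{ii}+y_i$.

**Algorithm 4.1.** *Set $x=0$. Repeatedly choose $e\in E$ uniformly at random and replace $x_e$ by $\frac12(x_e+(r_e)_+)$.*

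If the row sums are stored, an update takes $O(1)$ operations.

**Theorem 4.2.** *After $k$ updates,*

$$\mathbb E\,\|X[x]-X^*\|^2\le\Big(1-\frac1{2m}\Big)^k\|X^*\|^2$$

*Hence $O(n+m\log(1/\varepsilon))$ operations give a root mean square error of at most $\varepsilon\|X^*\|$, for $0<\varepsilon\le1/2$.*

*Proof*
Let

$$Q(x)=\tfrac12\|X[x]-A\|^2=\sum_e(x_e-|a_{ij}|)^2+\tfrac12\sum_iy_i^2$$

By Theorem 2.1, $X^*$ is of the form $X[x]$, and the minimum of $Q$ is $Q^*=\frac12\|A\|^2-\frac12\|X^*\|^2$. In particular $Q(0)-Q^*\le\frac12\|X^*\|^2$.

We have $\nabla Q=2(x-r)$, and $Q-\|x\|_2^2$ is convex. Thus $Q(\bar x)\ge Q(x)+\|\bar x-r\|_2^2-\|x-r\|_2^2$. Minimizing over $\bar x\ge0$ gives

$$Q(x)-Q^*\le\sum_e\gamma_e,\qquad\gamma_e=(x_e-r_e)^2-((r_e)_+-r_e)^2$$

An entry occurs in only two row sums, so adding $t$ to $x_e$ increases $Q$ by at most $2(x_e-r_e)t+2t^2$. For the step of the algorithm this bound equals $-\gamma_e/2$. The expected decrease is therefore at least $(Q(x)-Q^*)/(2m)$. Iterating and applying (2.5) finishes the proof. ■

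## 5. Concluding remarks

Optimizing the scaling enlarges the feasible cone, keeps sparsity and positive semidefiniteness, and leaves the cost of a high-accuracy solution almost linear. The algorithm also returns the scaling, which certifies that its output is positive semidefinite.

Theorem 3.1 is a reduction, so it benefits from any faster minimum-cost flow algorithm. A near-linear one is announced in the recent preprint [23], on which we have not relied.

Our results are operation counts in exact arithmetic. We have made no numerical experiments, and we do not claim that Algorithm 3.2 is practical with the flow algorithm of [8]. It would be useful to know whether, for unit weights, the projection onto $H^+$ admits a method as simple and as fast as Algorithm 4.1.
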